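\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\cS{{\mathcal S}}\def\cX{{\mathcal X}}\def\cY{{\mathcal Y}}
\def\cT{{\mathcal T}}\def\cD{{\mathcal D}}\def\cB{{\mathcal B}}
\def\cI{{\mathcal I}}\def\cJ{{\mathcal J}}
\def\E{{\mathbb E}}\def\fb{{\mathrm{fb}}}
\allowdisplaybreaks
\begin{document}
\title{Feedback Increases the Capacity of Almost Every DMC with I.I.D. States and a Long Finite Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-alphabet memoryless channels with i.i.d. states that the encoder sees $l$ steps in advance. Feedback is useless at $l=0$ and at $l=\infty$, and a recent example shows that it can be useful at $l=1$. We determine when it is useful, for all channels in which every two input--state pairs can produce a common output. For each $l$, feedback leaves the capacity of such a channel unchanged only if the look-ahead, even with feedback, gives nothing over causal state information. Hence feedback helps at some finite $l$ if and only if the Gel'fand--Pinsker capacity exceeds Shannon's causal capacity, and then it helps at every large finite $l$. For alphabets of size at least two and any state distribution of full support, almost every channel is of this kind. For positive channels of this kind, the gain at large $l$ lies between $l^{-\alpha}$ and $O(\log l/l)$, with $\alpha$ depending on the channel, under a nondegeneracy condition that is automatic for binary outputs. If the states are instead revealed in frames of length $n$, the gain is of order $1/n$ up to logarithmic factors, and this condition is not needed. Finally, for every $L$ we construct a channel on which $L$ steps of look-ahead are worthless without feedback, while one step with feedback achieves the Gel'fand--Pinsker capacity.
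\end{abstract}

\begin{IEEEkeywords}
channel capacity, channels with feedback, Gel'fand--Pinsker channel, look-ahead, Shannon strategies.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{wo} classical formulas describe a discrete memoryless channel (DMC) whose independent and identically distributed (i.i.d.) states are known to the encoder. Shannon \cite{Shannon} found the capacity when each state is seen as it occurs, and Gel'fand and Pinsker (GP) \cite{GP} found it when all states are seen before transmission. Output feedback increases neither capacity \cite{MW}. Between the two lies the encoder with a finite look-ahead (LA), which sees each state $l$ steps in advance \cite{ESZ,WE}. Weissman and El Gamal gave multi-letter bounds on its capacity and asked whether feedback can increase it \cite[Sec.~VII]{WE}.

Shemuel, Sabag and Permuter \cite{SSP} approached this question by treating the window of visible states as the state of a finite-state channel. For a binary example, the i.i.d. $ZS$-channel, they obtained a feedback rate above the causal capacity at $l=1$, and conjectured that feedback is needed for it. Gorle, Ho and Weissman \cite{GHW} recently proved the conjecture by computing both capacities of that channel at $l=1$. Their converses use potential functions fitted to the example. To our knowledge, no gain has been established for any $l\ge2$, and no criterion is known for deciding which channels have one.

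We give such a criterion for all channels in which every two input--state pairs can produce a common output. This class includes every channel with positive transition probabilities, and every channel followed by erasures. Within it, \emph{feedback helps whenever LA helps}. The resulting test is single-letter: feedback increases the capacity at every large finite $l$ if the GP capacity exceeds the causal capacity, and at no $l$ otherwise. For nontrivial alphabets, we show that almost every channel passes the test.

The proof starts from an observation in the converse of \cite{SSP}: an encoder with feedback can replace its memory of past states by fresh randomness without changing the joint law of the message and the outputs. We use that randomness to carry a second message. This yields a gain unless each input is determined by the message, the past outputs, and the present and future states. On a noisy channel, an encoder without feedback cannot have this property and also profit from its LA.

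We then study the size of the gain, which is always $O(\log l/l)$ by a result of Li and El Gamal \cite{LE}. For positive channels that pass the test and meet a nondegeneracy condition, we prove an inverse-polynomial lower bound. When the states are revealed frame by frame, we find the order of the gain up to logarithmic factors for every channel of the class that passes the test. We also give channels on which one step of LA with feedback is exactly as good as infinite LA.

Section~\ref{sec:setup} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:method} develops the coding method. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:proofs} proves the general theorems. Section~\ref{sec:concl} lists what remains open.

\section{The Communication Setup and Preliminaries}\label{sec:setup}
\subsection{Notation}
Random variables (RVs) are written in upper case and their values in lower case. We write $Y^i=(Y_1,\dots,Y_i)$, which is empty for $i\le0$, and $[a:b]=\{a,\dots,b\}$. The vectors $S_{>i}$, $S_{\ge i}$ and $S_{\ne i}$ collect the states with the indicated indices. Information is measured in nats, except in Theorem~\ref{th:examples} and Section~\ref{sec:examples}, where it is measured in bits and $h$ is the binary entropy function. The letter $K$ denotes a constant that depends only on the channel and the state distribution, and may change between occurrences.

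\subsection{The Setting}
The alphabets $\cX,\cS,\cY$ are finite. The states are i.i.d. with a distribution $P_S$ of full support, and are independent of the message $M$. Given the message, all the states, and the past, the output $Y_i$ has law $W(\cdot|X_i,S_i)$. With LA $l$, the encoder sends
\[
X_i=f_i(M,S^{i+l})\quad\text{without feedback},\qquad X_i=f_i(M,S^{i+l},Y^{i-1})\quad\text{with feedback}.
\]
A code of length $n$ thus involves the states $S^{n+l}$. The decoder sees only $Y^n$. The capacities under vanishing average error probability are denoted by $C_l$ and $C_l^\fb$. Private randomness at the encoder does not change them, since its best value can be fixed.

In the \emph{frame model}, time is divided into frames of $n$ uses, and the states of a frame are revealed when it starts. We denote its capacities per use by $F_n$ and $F_n^\fb$. Clearly $F_{l+1}\le C_l$.

We use two standard facts, in which $M$ is any finite RV independent of the states. By Fano's inequality, there are encoders without feedback with $I(M;Y^n)\ge n(C_l-o(1))$. Conversely, repeating a feedback encoder with $l$ idle uses between repetitions creates a DMC from $M$ to $Y^n$, so
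\begin{equation}\label{eq:ach}
(n+l)\,C_l^\fb\ge I(M;Y^n).
\end{equation}
Likewise, $nF_n^\fb\ge I(M;Y^n)$ for any feedback encoder on one frame, and $nF_n$ is the maximum of $I(M;Y^n)$ over encoders on one frame without feedback \cite{Shannon}.

\begin{definition}[Overlap]
The overlap of the channel is
\[
\theta\triangleq\min_{(x,s),(x',s')}\ \sum_y\sqrt{W(y|x,s)W(y|x',s')}.
\]
The channel is \emph{positive} if $W(y|x,s)>0$ for all $x,s,y$.
\end{definition}
Thus $\theta>0$ means that every two input--state pairs can produce a common output.

\subsection{Causal and Noncausal State Information}
The causal and noncausal capacities are
\begin{equation}\label{eq:extremes}
C_0=\max_{U\text{ independent of }S}I(U;Y),\qquad C_\infty=\max\,[I(U;Y)-I(U;S)],
\end{equation}
where $U-(X,S)-Y$ is a Markov chain \cite[Ch.~7]{EK}. A \emph{strategy} is a map $\tau:\cS\to\cX$. In both formulas $X$ may be taken to be a function of $(U,S)$. By data processing, merging values of $U$ with the same strategy loses nothing, so $U$ may itself be taken to be a strategy.

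The strong functional representation lemma \cite[Thm.~1]{LE} states that for finite RVs $A,B$ there is a RV $Z$, independent of $A$, such that $B$ is a function of $(A,Z)$ and, in bits, $H(B|Z)\le I(A;B)+\log_2(I(A;B)+1)+4$. Following \cite{LE}, apply it to $n$ i.i.d. copies of an optimal pair $(S,U)$, and use $I(Z;Y^n)\ge I(U^n;Y^n)-H(U^n|Z)$. This gives
\begin{equation}\label{eq:LE}
C_{n-1}\ge F_n\ge C_\infty-\frac{\ln n+K}{n}.
\end{equation}

For an encoder of length $n$, in either model, define
\[
V_i\triangleq(M,Y^{i-1},S_{>i}),\qquad \Xi_i\triangleq(M,Y^i,S_{>i}),\qquad R_i\triangleq I(V_i;Y_i)-I(V_i;S_i).
\]
Note that $\Xi_{i-1}=(V_i,S_i)$ and $\Xi_i=(V_i,Y_i)$. The first part of the next lemma is the usual GP converse.

\begin{lemma}\label{lem:GP}
With or without feedback, $I(M;Y^n)\le\sum_iR_i$ and $R_i\le C_\infty$. Moreover, for every function $G$ of $V_i$,
\begin{equation}\label{eq:coarse}
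R_i\le I(G;Y_i)-I(G;S_i)+I(X_i;Y_i|G,S_i).
\end{equation}
\end{lemma}
\begin{proof}
Summing $H(\Xi_i)-H(\Xi_{i-1})=H(Y_i|V_i)-H(S_i|V_i)$ gives
\begin{equation}\label{eq:telescope}
\sum_iR_i=\sum_iH(Y_i)-H(Y^n|M,S_{>n})\ge I(M;Y^n).
\end{equation}
The Markov chain $V_i-(X_i,S_i)-Y_i$ gives $R_i\le C_\infty$. It also gives
$I(V_i;Y_i|G)-I(V_i;S_i|G)\le I(V_i;Y_i|G,S_i)\le I(X_i;Y_i|G,S_i)$, which is \eqref{eq:coarse}.
\end{proof}
In particular, $C_0\le C_l\le C_l^\fb\le C_\infty$ and $F_n^\fb\le C_\infty$.

\section{Main Results}\label{sec:main}
The first theorem says that any benefit from LA forces a further benefit from feedback.

\begin{theorem}\label{th:main}
For every channel and every $l\ge1$,
\begin{equation}\label{eq:main}
C_l^\fb\ge C_l+\frac12\left(\frac{\theta^{\,l}\,(C_l-C_0)}{|\cY|}\right)^4 .
\end{equation}
Hence, if $\theta>0$, then $C_l^\fb=C_l$ if and only if $C_l^\fb=C_0$.
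\end{theorem}

\begin{theorem}[Single-letter criterion]\label{th:criterion}
\leavevmode
\begin{enumerate}
\item Let $\theta>0$. If $C_\infty=C_0$, then $C_l^\fb=C_l$ for all $l$. If $C_\infty>C_0$, then $C_l^\fb>C_l$ for all sufficiently large finite $l$.
\item Fix $P_S$ of full support, and let $|\cX|,|\cS|,|\cY|\ge2$. The positive channels with $C_\infty>C_0$ form an open set of full Lebesgue measure among all channels $W$.
\end{enumerate}
\end{theorem}

\begin{remark}
Some noise assumption is necessary. If $Y$ is a function of $(X,S)$, the encoder can compute the outputs and feedback is useless. Yet the memory with stuck-at defects is such a channel and has $C_\infty>C_0$ \cite[Ch.~7]{EK}. The $ZS$-channel also has $\theta=0$, so Theorem~\ref{th:main} does not contain the result of \cite{GHW}.
\end{remark}

The bound \eqref{eq:main} is exponentially small in $l$. To improve it we use the dual form of the GP formula. For a state distribution $\mu$ and a strategy $\tau$, let $\nu_{\mu,\tau}(y)=\sum_s\mu(s)W(y|\tau(s),s)$. We identify two inputs at the state $s$ if they have the same row $W(\cdot|x,s)$.

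\begin{definition}[Separation]
A \emph{certificate} is a positive distribution $Q$ on $\cY$, together with a function $\lambda$ on $\cS$, such that $\E\lambda(S)=C_\infty$ and
\[
g(\mu,\tau)\triangleq D(\mu\|P_S)-D(\nu_{\mu,\tau}\|Q)+\sum_s\mu(s)\lambda(s)\ge0\qquad\text{for all }\mu,\tau.
\]
A pair $(\mu,\tau)$ is \emph{tight} if $g(\mu,\tau)=0$. A positive channel is \emph{separated} if it has a certificate for which no two distinct tight pairs have the same $\mu$.
\end{definition}
Informally, different optimal strategies must go with different posterior distributions of the state.

\begin{theorem}[Polynomial gain]\label{th:poly}
Let the channel be positive and separated, with $C_\infty>C_0$. There is $\alpha<\infty$, depending on $(P_S,W)$, such that for all large $l$,
\[
l^{-\alpha}\le C_l^\fb-C_l\le\frac{\ln l+K}{l}.
\]
Every positive channel with $|\cY|=2$ and $C_\infty>C_0$ is separated.
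\end{theorem}

\begin{theorem}[Frames]\label{th:frames}
If $\theta>0$ and $C_\infty>C_0$, there is $c>0$ such that for all large $n$,
\[
\frac{c}{n\ln^2n}\le F_n^\fb-F_n\le\frac{\ln n+K}{n}.
\]
\end{theorem}

Theorems~\ref{th:main}--\ref{th:frames} are proved in Section~\ref{sec:proofs}. The last theorem, proved in Section~\ref{sec:examples}, shows that feedback can close the whole gap between $C_0$ and $C_\infty$. Let
\[
p\triangleq1-1/\sqrt2,\qquad \gamma\triangleq h(p)+h(1/4)-1-h(p/2)\approx0.0828 .
\]
\begin{theorem}\label{th:examples}
\leavevmode
\begin{enumerate}
\item There is a channel with binary states and $|\cX|=|\cY|=4$ for which, for every $l\ge1$,
\[
C_l^\fb=C_\infty=1-h(p/2)\qquad\text{and}\qquad C_l\le C_\infty-\frac{\gamma}{l+1}.
\]
\item For every $L\ge1$ there is a channel with binary states, and with alphabets not depending on $L$, for which
\[
C_0=C_1=\dots=C_L<C_1^\fb=C_\infty=C_0+\frac{\gamma}{L+1}.
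\]
\end{enumerate}
\end{theorem}

\section{Recycling the Past States}\label{sec:method}
This section shows how to turn an encoder's dependence on past states into rate. Fix an encoder. Let $A$ be a RV that determines $S_i$, and let $X',X''$ be conditionally independent copies of $X_i$ given $A$. The \emph{spread} of $X_i$ given $A$ is
\[
d_i(A)\triangleq\sum_y\E\,\big|W(y|X',S_i)-W(y|X'',S_i)\big| .
\]
We abbreviate $d_i\triangleq d_i(\Xi_{i-1})$.

\begin{lemma}[Recycling]\label{lem:recycle}
For every encoder there is a randomized feedback encoder with the same access to the states, whose message is $M$ together with $n$ independent fair bits $B^n$, and whose outputs $\tilde Y^n$ satisfy
\[
I(M,B^n;\tilde Y^n)\ge I(M;Y^n)+\frac1{2|\cY|^2}\sum_{i=1}^nd_i^2 .
\]
\end{lemma}
The preservation of the output law in the proof is the argument of \cite[Lemma~5]{SSP}, a counterpart of the reduction to Markov policies in stochastic control \cite{DS}. Carrying a bit by choosing among independent samples is familiar from steganography \cite{HLA}.

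\begin{proof}
Let $P(x_i|\xi_{i-1})$ be the conditional law of $X_i$ under the given encoder. It does not depend on the states that are not yet visible at time $i$, because these are independent of $X_i$ and the rest of $\Xi_{i-1}$. An encoder with feedback can therefore sample from it.

Let $y_i^*$ be an output that contributes at least $d_i/|\cY|$ to $d_i$. At time $i$, the new encoder evaluates $P(\cdot|\xi_{i-1})$ at its own history and draws two independent samples. It orders them by increasing $W(y_i^*|\cdot,S_i)$, keeping their order in case of a tie. It sends the first if $B_i=0$ and the second if $B_i=1$.

The bit $B_i$ is fair and independent of the history and the samples, so the transmitted input has conditional law $P(\cdot|\xi_{i-1})$. The law of $(\Xi_{i-1},X_i)$ determines the law of $\Xi_i$. By induction, every $\Xi_i$ has the same law under both encoders. In particular, $I(M;\tilde Y^n)=I(M;Y^n)$, and
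\[
\Pr(\tilde Y_i=y_i^*|B_i=1)-\Pr(\tilde Y_i=y_i^*|B_i=0)=\E\,\big|W(y_i^*|X',S_i)-W(y_i^*|X'',S_i)\big|\ge \frac{d_i}{|\cY|}.
\]
Consequently,
\[
I(B^n;\tilde Y^n|M)\stackrel{(a)}\ge\sum_iI(B_i;\tilde Y_i)\stackrel{(b)}\ge\sum_i\frac{d_i^2}{2|\cY|^2},
\]
where (a) holds because $M,B_1,\dots,B_n$ are independent, and (b) is Pinsker's inequality. The chain rule completes the proof.
\end{proof}

The next two lemmas bound the spread from below.

\begin{lemma}\label{lem:info}
If $A$ determines $S_i$ and $A-(X_i,S_i)-Y_i$, then $I(X_i;Y_i|A)\le\sqrt{|\cY|\,d_i(A)}$.
\end{lemma}
\begin{proof}
Let $\varphi(u)=-u\ln u$. Since $\int_0^1\varphi'(u)^2du=1$, we have $|\varphi(u)-\varphi(v)|\le\sqrt{|u-v|}$ on $[0,1]$. By Jensen's inequality,
\[
I(X_i;Y_i|A)=\sum_y\E\big[\varphi(P(y|A))-\varphi(W(y|X_i,S_i))\big]\le\sum_y\sqrt{\E\,|W(y|X',S_i)-W(y|X'',S_i)|}.
\]
Now apply the Cauchy--Schwarz inequality.
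\end{proof}

\begin{lemma}\label{lem:overlap}
For an encoder without feedback and $0\le k<i$,
\[
d_i\ge\theta^{2k}\,d_i(M,Y^{i-k-1},S_{\ge i}).
\]
\end{lemma}
\begin{proof}
Condition throughout on a value of $(M,Y^{i-k-1},S_{\ge i})$. Let $Z=(X_j,S_j)_{j=i-k}^{i}$ and $\mathbf Y=(Y_{i-k},\dots,Y_{i-1})$. Since there is no feedback, $P(\mathbf y|z)$ is a product of $k$ rows of $W$. Two copies of $Z$ that are conditionally independent given $\mathbf Y$ have joint law
\[
P(z')P(z'')\sum_{\mathbf y}\frac{P(\mathbf y|z')P(\mathbf y|z'')}{P(\mathbf y)}
\ge P(z')P(z'')\Big(\sum_{\mathbf y}\sqrt{P(\mathbf y|z')P(\mathbf y|z'')}\Big)^2\ge\theta^{2k}P(z')P(z''),
\]
by the Cauchy--Schwarz inequality. The spread is the expectation of a nonnegative function of the two copies, so the claim follows.
\end{proof}

\section{Examples}\label{sec:examples}
Here we prove Theorem~\ref{th:examples}. Its converses rest on the freedom to reorder time when there is no feedback.

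\begin{lemma}\label{lem:order}
Fix an encoder with LA $l$ and no feedback, and a residue $r$ modulo $l+1$. There are RVs $U_i$ with $U_i-(X_i,S_i)-Y_i$ such that
\[
I(M;Y^n)\le\sum_i\,[I(U_i;Y_i)-I(U_i;S_i)],
\]
and $U_i$ is independent of $S_i$ whenever $i\equiv r$. Hence $C_l\le C_\infty-(C_\infty-C_0)/(l+1)$.
\end{lemma}
\begin{proof}
List the indices $i\equiv r$ in increasing order, followed by the other indices of $[1:n]$. Let $U_i$ consist of $M$, $S_{>n}$, the outputs listed before $i$, and the states listed after $i$. The telescoping sum \eqref{eq:telescope} is valid in any order, and the Markov chain holds because there is no feedback. If $i\equiv r$, all outputs in $U_i$ have indices at most $i-l-1$. They were produced before $S_i$ became visible, so $U_i$ is independent of $S_i$. The last claim follows from \eqref{eq:extremes}.
\end{proof}

In both examples the state is a fair bit. For an arbitrary joint law of $(S,X)$, put $\Phi\triangleq H(Y)+1-H(S)$. Evaluating $\Phi$ at the conditional laws given $U$, we have
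\begin{equation}\label{eq:Phi}
I(U;Y)-I(U;S)\le\log_2|\cY|-\E\,\Phi .
\end{equation}

\subsection{The $ZS$-Channel with a Side Link}
Let $X=(X^a,X^b)$ and $Y=(Y^a,Y^b)$ be pairs of bits. The first component is the $ZS$-channel of \cite{SSP}: a fair coin decides whether $Y^a=X^a$ or $Y^a=S$. The second is a binary symmetric channel (BSC), $Y^b=X^b\oplus N$, with independent noise $N\sim\text{Bernoulli}(p)$.

\emph{Converse.} For a given law of $(S,X)$, let $q=\min_s\Pr(S=s)$. Each value of $Y^a$ has probability at least $q/2$, so
\[
\Phi\ge1+h(p)-[h(q)-h(q/2)].
\]
The derivative of $h(q)-h(q/2)$ has the sign of $2(1-q)^2-1$, so the bracket is largest at $q=p$. Therefore
\begin{equation}\label{eq:PhiZS}
\Phi\ge1+h(p/2)\ \text{ always},\qquad\Phi\ge1+h(p/2)+\gamma\ \text{ if $S$ is uniform}.
\end{equation}
By \eqref{eq:Phi}, $C_\infty\le1-h(p/2)$ and $C_0\le1-h(p/2)-\gamma$.

\emph{Achievability.} To send coded bits $B_1,B_2,\dots$ with feedback and $l=1$, set
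\[
X^b_i=B_i\oplus S_{i+1},\qquad X^a_{i+1}=B_i\oplus Y^b_i .
\]
Then $X^a_{i+1}=S_{i+1}\oplus N_i$. Hence $Y^a_{i+1}\oplus Y^b_i$ differs from $B_i$ exactly when $N_i=1$ and the coin at time $i+1$ selects the state. These events are independent, each with probability $p/2$. We obtain one use of a BSC with crossover probability $p/2$ per channel use, so $C_1^\fb\ge1-h(p/2)$. With Lemma~\ref{lem:order}, this proves part 1 of Theorem~\ref{th:examples}.

\begin{remark}
Announcing the next state and then repeating the received bit is the pairwise scheme by which \cite{GHW} attains the rate of \cite{SSP}. Here the announcement goes through a link that equals the optimal GP test channel, so the channel noise generates the auxiliary RV at no excess cost. This is a form of the matching studied in \cite{GRV}.
\end{remark}

\subsection{A Channel on Which Look-Ahead Alone Is Worthless}
Let $\kappa=\gamma/(L+1)$. Add to the output a cell of a $6\times6$ grid, so that $|\cY|=144$. The input now also selects one of two modes.
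\begin{itemize}
\item In the \emph{active} mode, the two bits pass through the previous channel. The encoder names a row, and the cell is uniform in that row.
\item In the \emph{bypass} mode, the two bits pass through independent BSCs with crossover probability $b$, where $2h(b)=1+h(p/2)+\kappa$. The encoder names a column, and the cell is uniform in that column.
\end{itemize}
Given the input, the cell is independent of the state and the output bits. Put $\Phi_0=\log_26+2h(b)$ and $R=\log_2144-\Phi_0$. The bypass mode achieves $R$ without using the states. The previous scheme, with the row carrying $\log_26$ further bits, achieves $R+\kappa$ with feedback and $l=1$.

Let $a$ be the probability of the active mode under a joint law of $(S,X)$. We claim that
\begin{equation}\label{eq:modes}
\Phi\ge\Phi_0-\kappa a\ \text{ always},\qquad\Phi\ge\Phi_0+L\kappa a\ \text{ if $S$ is uniform}.
\end{equation}
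For a fixed law of $S$, $\Phi$ is concave and $a$ is linear in $P_{X|S}$. It therefore suffices to treat deterministic strategies. Note that $L\kappa=\gamma-\kappa$.
\begin{itemize}
\item If both states use the bypass mode, then $\Phi\ge H(Y|S)=\Phi_0$.
\item If both use the active mode, the cell adds at least $\log_26$ to $H(Y)$, and \eqref{eq:modes} follows from \eqref{eq:PhiZS}.
\item If the modes differ, the cell reveals $S$ unless it lies in both the row and the column. Hence $H(S|Y)\le1/6$, and
\[
\Phi=H(Y|S)+1-H(S|Y)\ge\log_26+h(p)+\tfrac56\ge\log_26+h(p)+h(1/4)=\Phi_0+L\kappa .
\]
\end{itemize}

By \eqref{eq:Phi} and \eqref{eq:modes}, $C_\infty\le R+\kappa$. Now take an encoder with LA $L$ and no feedback, and let $a_i$ be the probability that $X_i$ is active. For every residue $r$, Lemma~\ref{lem:order} gives
\[
I(M;Y^n)\le nR+\kappa\sum_{i\not\equiv r}a_i-L\kappa\sum_{i\equiv r}a_i .
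\]
The last two terms cancel when we average over the $L+1$ residues. Hence $C_L\le R$, which proves part 2. \qed

\section{Proofs of the Feedback Gain}\label{sec:proofs}
The upper bounds in Theorems~\ref{th:poly} and \ref{th:frames} follow from \eqref{eq:LE} and Lemma~\ref{lem:GP}. We prove the remaining claims, leaving the longest argument to the end.

\subsection{Proof of Theorem~\ref{th:main}}
Take an encoder without feedback with $I(M;Y^n)\ge n(C_l-o(1))$. Let $G_i=(M,Y^{i-l-1},S_{>i})$. Then
\[
R_i\stackrel{(a)}\le C_0+I(X_i;Y_i|G_i,S_i)\stackrel{(b)}\le C_0+\sqrt{|\cY|\,d_i(G_i,S_i)},
\]
where
\begin{enumerate}[label=(\alph*)]
\item follows from \eqref{eq:coarse} and \eqref{eq:extremes}, since $G_i$ is independent of $S_i$;
\item follows from Lemma~\ref{lem:info}.
\end{enumerate}
Lemma~\ref{lem:overlap} with $k=\min\{l,i-1\}$ now gives $d_i\ge\theta^{2l}(R_i-C_0)_+^2/|\cY|$. By Lemma~\ref{lem:recycle} and \eqref{eq:ach},
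\[
(n+l)\,C_l^\fb\ge I(M;Y^n)+\frac{\theta^{4l}}{2|\cY|^4}\sum_i(R_i-C_0)_+^4 .
\]
Apply Jensen's inequality and $\sum_iR_i\ge I(M;Y^n)$, and let $n\to\infty$. This proves \eqref{eq:main}. If $\theta>0$ and $C_l^\fb=C_l$, then \eqref{eq:main} forces both to equal $C_0$. The reverse implication follows from $C_0\le C_l\le C_l^\fb$. \qed

\subsection{Proof of Theorem~\ref{th:criterion}}
If $C_\infty=C_0$, all the capacities coincide. Otherwise \eqref{eq:LE} gives $C_l>C_0$ for all large $l$, and Theorem~\ref{th:main} applies. This proves part 1.

In part 2, openness follows from the continuity of $C_0$ and $C_\infty$ in $W$. The channels that are not positive form a null set. So do those with $C_0=0$, since for them $W(y|x,s)$ does not depend on $x$. It remains to treat the positive channels with $C_\infty=C_0>0$.

For such a channel, take a distribution on strategies that achieves $C_0$, and let $Q$ be its output law. Write $\nu_\tau=\nu_{P_S,\tau}$. Since $C_0>0$, the support contains strategies $a,b$ with $\nu_a\ne\nu_b$. The same distribution, with $U$ independent of $S$, also maximizes $I(U;Y)-I(U;S)$. Fix a state $s_0$. The derivative of this objective must vanish when mass is moved between $P_{U|S}(a|s_0)$ and $P_{U|S}(b|s_0)$. That is,
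\begin{equation}\label{eq:KKT}
\sum_yW(y|a(s_0),s_0)\ln\frac{\nu_a(y)}{Q(y)}-\sum_yW(y|b(s_0),s_0)\ln\frac{\nu_b(y)}{Q(y)}=0 .
\end{equation}

Let $\mathcal E$ be the linear space of arrays $e(y,s)$ with $\sum_ye(y,s)=0$ for all $s$ and $\sum_sP_S(s)e(y,s)=0$ for all $y$. Replacing $W(y|x,s)$ by $W(y|x,s)+e(y,s)$ changes no $\nu_\tau$. We may therefore use the same optimal distribution, and the same $a,b,Q$, for all positive channels in the coset $W+\mathcal E$. The replacement adds
\[
\sum_ye(y,s_0)\ln\frac{\nu_a(y)}{\nu_b(y)}
\]
to the left side of \eqref{eq:KKT}. This is a nonzero functional on $\mathcal E$, because $\ln(\nu_a/\nu_b)$ is not constant and $e(\cdot,s_0)$ can be any zero-sum vector. Hence the channels in question meet each coset of $\mathcal E$ within a hyperplane. By Fubini's theorem they form a null set. \qed

\subsection{Proof of Theorem~\ref{th:frames}}
Let $\Delta=C_\infty-C_0$, and take an optimal encoder on one frame without feedback. The terms $C_\infty-R_i$ are nonnegative, and by \eqref{eq:LE} their sum is at most $\ln n+K$. Put $k=\lceil2(\ln n+K)/\Delta\rceil$, which is at most $n$ for large $n$. Then some $i\le k$ has $R_i\ge C_0+\Delta/2$. Applying \eqref{eq:coarse} with $G=(M,S_{>i})$, and then Lemma~\ref{lem:info}, gives
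\[
d_i(M,S_{\ge i})\ge\frac{\Delta^2}{4|\cY|}.
\]
This spread measures the effect on $X_i$ of resampling $S_1,\dots,S_{i-1}$. Resample them one at a time. By the triangle inequality, some $t<i$ has $d_i(M,S_{\ne t})\ge\Delta^2/(4k|\cY|)$.

Now permute the frame so that $t$ comes first and $i$ second. This is allowed because all the states are visible and there is no feedback, and it preserves $I(M;Y^n)$. By Lemma~\ref{lem:overlap}, the permuted encoder has $d_2\ge\theta^2\Delta^2/(4k|\cY|)$. Lemma~\ref{lem:recycle} then gives
\[
n(F_n^\fb-F_n)\ge\frac{\theta^4\Delta^4}{32\,k^2|\cY|^4}.
\]
Since $k=O(\ln n)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{th:poly}}
With a sliding window, time cannot be permuted freely. We instead compare two runs of the encoder that differ in one state. If the spread were tiny, the runs would have to use different strategies at many times. Separation rules this out, because the two runs see the same states at those times.

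For each state we keep one input for each distinct row of $W$. Let $w=\min W(y|x,s)$. The following lemmas are proved in the appendices, and the first includes the claim about binary outputs.

\begin{lemma}\label{lem:tight}
A positive channel with $|\cY|=2$ and $C_\infty>C_0$ is separated. For every separated channel there are a set $\cT$ of strategies and distinct distributions $(\mu_\tau)_{\tau\in\cT}$ of full support with the following property. Let $\pi_\tau$ be the law of $(S,\tau(S))$ when $S\sim\mu_\tau$. For every $\eta>0$ there is $K_\eta$ such that, whenever $S\sim P_S$ and $V-(X,S)-Y$,
\[
\Pr\Big(\min_{\tau\in\cT}\|P_{S,X|V}-\pi_\tau\|_1>\eta\Big)\le K_\eta\,[C_\infty-I(V;Y)+I(V;S)].
\]
\end{lemma}

Let $m_0=\min_{\tau,s}\mu_\tau(s)$ and $0<\eta<m_0/2$. Call a value $v$ of $V_j$ \emph{good with strategy $\tau$} if $\|P_{S_j,X_j|V_j=v}-\pi_\tau\|_1\le\eta$. For every $v$, let $\tau_j(v)$ be the strategy that maps $s$ to a most likely value of $X_j$ given $(V_j,S_j)=(v,s)$. If $v$ is good with strategy $\tau$, then $\tau_j(v)=\tau$, and $P(s|v)\ge m_0/2$ for all $s$.

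\begin{lemma}\label{lem:conc}
Fix an encoder for a separated channel, an interval $\cJ$, and $a\in\cT$. Let $\cI\subseteq\cJ$ be a random set such that the event $\{j\in\cI\}$ is determined by $V_j$ and implies that $V_j$ is good with strategy $a$. For any $k_0>0$, the probability that $|\cI|\ge k_0$ and the empirical distribution of $(S_j)_{j\in\cI}$ is farther than $K\eta$ from $\mu_a$ in $\ell_1$ is at most
\[
4|\cS|e^{-\eta^2k_0/2}
\]
under the law $\tilde P$. Here $\tilde P$ is the law of the Markov chain whose consecutive pairs are distributed as $(\Xi_{j-1},\Xi_j)$, $j\in\cJ$.
\end{lemma}

Let $c_0$ be the least total variation distance between $P_{U,S}$ and $P_U\times P_S$ over the maximizers of the GP formula in which $U$ is a strategy. By compactness and $C_\infty>C_0$, we have $c_0>0$. We will choose $\eta$ small, then $K_1$ large, and then $\alpha$ large, all depending only on $(P_S,W)$. Put $k=\lceil K_1\ln l\rceil$.

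Suppose that $C_l^\fb-C_l<l^{-\alpha}$ for infinitely many $l$. All limits below are taken along these $l$.

\emph{Step 1: Choice of a window.} Take a nearly optimal encoder without feedback, with $n$ sufficiently large, and put $\delta_j=C_\infty-R_j\ge0$. By \eqref{eq:LE}, the average of $\delta_j$ is at most $2\ln l/l$. By Lemma~\ref{lem:recycle} and \eqref{eq:ach}, the average of $d_j$ is at most $2|\cY|l^{-\alpha/2}$. Markov's inequality over $t\in[l+1:n]$ gives a window $\cJ=[t-l:t]$ with
\begin{equation}\label{eq:window}
\delta_t\le\frac{K\ln l}{l},\qquad\sum_{j\in\cJ}\delta_j\le K\ln l,\qquad\sum_{j\in\cJ}d_j\le Kl^{1-\alpha/2}.
\end{equation}
Let $\epsilon_j$ be the probability that $X_j\ne\tau_j(V_j)(S_j)$. It is at most the probability that two conditionally independent copies of $X_j$ given $\Xi_{j-1}$ differ. Distinct inputs have distinct rows, so $\epsilon_j\le Kd_j$.

The true law $P$ of $(\Xi_{t-l-1},\dots,\Xi_t)$ is close to the Markov law $\tilde P$. Indeed, by Lemma~\ref{lem:info} and \eqref{eq:window},
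\begin{equation}\label{eq:markov}
D(P\|\tilde P)=\sum_{j\in\cJ}I(Y_j;S_{t-l},\dots,S_{j-1}|\Xi_{j-1})\le\sum_{j\in\cJ}I(X_j;Y_j|\Xi_{j-1})\le Kl^{1-\alpha/4},
\end{equation}
which tends to zero for $\alpha>4$.

\emph{Step 2: Two coupled runs.} Obtain $\bar S$ from $S$ by replacing $S_t$ with an independent copy. Let $\bar X$ be the inputs for $(M,\bar S)$. For $j<t$, set $\bar Y_j=Y_j$ if $\bar X_j=X_j$, and otherwise draw $\bar Y_j$ independently from $W(\cdot|\bar X_j,S_j)$. The two runs, up to time $t-1$, are exchangeable.

By the LA constraint, the set $\cD=\{j<t:X_j\ne\bar X_j\}$ lies in $\cJ$. It is a function of $(M,S,\bar S)$. Let $\sigma$ be its $k$th smallest element if $|\cD|\ge k$, and let $\sigma=t$ otherwise. Write $\tau_j[y,s]$ for $\tau_j(M,y^{j-1},s_{>j})$, and say that $j$ is good in a run if the value of $V_j$ in that run is good.

\emph{Step 3: The strategies are stable.} We show that with probability $1-o(1)$, for all $j\in[t-l:\sigma]$,
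\begin{equation}\label{eq:stable}
\begin{aligned}
j\text{ is good in the first run}&\ \Longrightarrow\ \tau_j[\bar Y,S]=\tau_j[Y,S],\\
j\text{ is good in the second run}&\ \Longrightarrow\ \tau_j[Y,\bar S]=\tau_j[\bar Y,\bar S].
\end{aligned}
\end{equation}
Let $\beta=m_0w^{2k}/2$. Call a value $v$ of $V_j$ \emph{fragile} if, for some $s$ with $P(s|v)\ge\beta$, the input $\tau_j(v)(s)$ can be changed by changing one output in $v$ with index in $\cJ$.

Given $(M,S)$, the input $X_j$ is fixed, and the outputs are independent and take each value with probability at least $w$. So if one specified output in $V_j$ is overwritten by a specified symbol, the prediction of $X_j$ is wrong with probability at most $\epsilon_j/w$. If $V_j$ is fragile and $S_j$ is a state witnessing this, one of these at most $l|\cY|$ predictions is wrong. Therefore
\[
\Pr(V_j\text{ is fragile})\le\frac{l|\cY|\epsilon_j}{w\beta}.
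\]

For $0\le r<k$, let $Y^{(r)}$ equal $\bar Y$ on the first $r$ elements of $\cD$ and equal $Y$ elsewhere. Given $(M,S,\bar S)$, its law is at most $w^{-k}$ times the law of $Y$. Hence the probability that $V_j$, with $Y^{(r)}$ in place of $Y$, is fragile for some $r<k$ and $j\in\cJ$ is at most $Kkw^{-3k}l^{2-\alpha/2}$. This tends to zero when $\alpha$ is large in terms of $K_1$.

Changing one output multiplies each joint probability $P(v,s)$ by a factor in $[w,1/w]$. It therefore multiplies $P(s|v)$ by at least $w^2$. So if $j$ is good in the first run, every state has posterior probability at least $\beta$ under each $Y^{(r)}$. In the absence of fragility, the strategy $\tau_j[Y^{(r)},S]$ is then the same for all $r<k$. For $j\le\sigma$, the sequence $Y^{(k-1)}$ agrees with $\bar Y$ before time $j$. This proves the first line of \eqref{eq:stable}, and the second follows by exchangeability.

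\emph{Step 4: The runs often differ in at least $k$ inputs.} Let $T=\tau_t[Y,S]$ and $\bar T=\tau_t[\bar Y,\bar S]$. By \eqref{eq:coarse},
\[
I(T;Y_t)-I(T;S_t)\ge C_\infty-\delta_t-H(X_t|T,S_t)=C_\infty-o(1),
\]
since $\epsilon_t\to0$. Thus every limit point of the law of $(T,S_t)$ is a GP maximizer. The pair $(\bar T,\bar S_t)$ has this law, while $(T,\bar S_t)$ has the product of its marginals. Hence $\Pr(T\ne\bar T)\ge c_0-o(1)$.

On the other hand, $\bar T=\tau_t[\bar Y,S]$, because $V_t$ does not contain $S_t$. By Lemma~\ref{lem:tight} and \eqref{eq:window}, $t$ is good with probability $1-o(1)$. So \eqref{eq:stable} gives $\Pr(T\ne\bar T,\ |\cD|<k)=o(1)$, and therefore
\begin{equation}\label{eq:many}
\Pr(|\cD|\ge k)\ge c_0-o(1).
\end{equation}

\emph{Step 5: Contradiction.} Put $k_0=k/(2|\cT|^2)$, and let $\cB$ be the set of $j\in\cJ$ that fail to be good in at least one run. By Lemma~\ref{lem:tight} and \eqref{eq:window}, $\E|\cB|\le2K_\eta K\ln l$. For $K_1$ large, $|\cB|\le\eta k$ except with probability at most $c_0/2$.

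For $a,b\in\cT$ and $u\in[t-l:t-1]$, define
\[
\cI_{ab}(u)=\{j\in[t-l:u]:\ j\text{ is good in the first run},\ \tau_j[Y,S]=a,\ \tau_j[Y,\bar S]=b\}.
\]
For each fixed value of $\bar S_t$, membership of $j$ is determined by $V_j$. Apply Lemma~\ref{lem:conc} with a union bound over $a,b,u$ and this value. Under $\tilde P$, the total failure probability is at most $Kle^{-\eta^2k_0/2}$, which is $o(1)$ for $K_1$ large. By \eqref{eq:markov} and Pinsker's inequality, it is also $o(1)$ under $P$. So, with probability $1-o(1)$, the states on every $\cI_{ab}(u)$ of size at least $k_0$ have empirical distribution within $K\eta$ of $\mu_a$. The same holds with the runs exchanged. Also, with probability $1-o(1)$, all inputs in $\cJ$ are predicted correctly in both runs.

By \eqref{eq:many}, for large $l$ there is an outcome in which all these events and \eqref{eq:stable} hold, and $|\cD|\ge k$. At least $k/2$ of the first $k$ elements of $\cD$ lie outside $\cB$. At each of them the two runs use different strategies from $\cT$. Hence, for some $a\ne b$, the set
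\[
\cI=\{j\in[t-l:\sigma]\setminus\cB:\ \tau_j[Y,S]=a,\ \tau_j[\bar Y,\bar S]=b\}
\]
has at least $k_0$ elements. By \eqref{eq:stable}, $\cI\subseteq\cI_{ab}(\sigma)\subseteq\cI\cup\cB$. Since $|\cB|\le2|\cT|^2\eta|\cI|$, the empirical distribution of the states on $\cI$ is within $K\eta$ of $\mu_a$.

The two runs have the same states on $\cI$. Exchanging the runs shows that this same empirical distribution is within $K\eta$ of $\mu_b$. Here $K$ does not depend on $\eta$, and $\mu_a\ne\mu_b$. For small $\eta$ this is a contradiction. \qed

\section{Conclusions}\label{sec:concl}
For channels with positive overlap, feedback increases the capacity at a finite LA exactly when that LA, used with feedback, improves on causal state information. For almost every channel with nontrivial alphabets this happens at every large finite LA, although feedback is useless at both $l=0$ and $l=\infty$.

Two questions remain open. We have no criterion for channels with $\theta=0$, where both behaviors occur even when $C_\infty>C_0$. We have also not found the exact order of the gain for a sliding window. The exponent in Theorem~\ref{th:poly} depends on the channel, and for channels that are not separated our only general lower bound is \eqref{eq:main}. Theorems~\ref{th:frames} and \ref{th:examples} suggest that the true order is $1/l$ up to logarithmic factors.

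\appendices
\section{Proof of Lemma~\ref{lem:tight}}
\emph{Existence of a certificate.} Let the channel be positive. The GP formula can be written as
\[
C_\infty=\max\ \min_{Q\ge w}\ \E\,[D(\nu_{\mu,\tau}\|Q)-D(\mu\|P_S)],
\]
where the maximum is over laws of a random pair $(\mu,\tau)$ with $\E\mu=P_S$. The objective is continuous, linear in this law and convex in $Q$, and both domains are compact and convex. By the minimax theorem, there is $Q$ for which the upper concave envelope of $\mu\mapsto\max_\tau[D(\nu_{\mu,\tau}\|Q)-D(\mu\|P_S)]$ equals $C_\infty$ at $P_S$. A supporting hyperplane at this interior point gives $\lambda$.

\emph{Tight pairs.} Fix any certificate. A tight $\mu$ has full support. Otherwise, moving mass $\varepsilon$ to a missing state would change $g$ by $\varepsilon\ln\varepsilon+O(\varepsilon)$ and make it negative.

The function $g(\cdot,\tau)$ is strictly convex. Indeed, if a fair bit $B$ selects between the state laws $\mu$ and $\mu'$, its Jensen gap is $I(B;S)-I(B;Y)=I(B;S|Y)$. For a positive channel this vanishes only if $\mu=\mu'$. So each strategy $\tau$ belongs to at most one tight pair $(\mu_\tau,\tau)$. Let $\cT$ be the set of strategies that do.

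Extend $g$ to joint laws $\pi$ of $(S,X)$ by using the state marginal and the output law of $\pi$. Write $\pi$ as a mixture of pairs $(\mu,\tau)$ with a common $\mu$. By convexity of divergence, $g(\pi)$ is at least the corresponding average of $g(\mu,\tau)$, so $g(\pi)\ge0$. Moreover,
\begin{equation}\label{eq:slack}
\E\,g(P_{S,X|V})=C_\infty-I(V;Y)+I(V;S)-D(P_Y\|Q).
\end{equation}

\emph{Separated channels.} Take a certificate as in the definition of separation. The $\mu_\tau$ are then distinct. If $g(\pi)=0$, all pairs in the mixture are tight and share $\mu$, so $\pi=\pi_\tau$ for some $\tau\in\cT$. By compactness, $g$ is bounded below by a positive constant on the laws at distance at least $\eta$ from every $\pi_\tau$. Markov's inequality and \eqref{eq:slack} give the stated bound.

\emph{Binary outputs.} If $(\mu,\tau)$ is tight, then $\tau$ maximizes $D(\nu_{\mu,\tau}\|Q)$, which is strictly convex in $\nu_{\mu,\tau}(1)$. Since $\mu$ has full support, $\tau$ either maximizes $W(1|x,s)$ for every $s$ or minimizes it for every $s$. So there are at most two tight pairs. By \eqref{eq:slack}, a GP maximizer uses only tight pairs. If the two pairs shared $\mu$, its $U$ would be independent of $S$, and we would have $C_\infty=C_0$. \qed

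\section{Proof of Lemma~\ref{lem:conc}}
The RVs $V_j$ do not generate a filtration. We therefore use a forward and a backward martingale, in the manner of Lyons and Zheng \cite{LZ}.

Let $\E_a$ denote expectation under the positive law $\mu_a(s)W(y|a(s),s)$. The Markov kernel on $\cS$ that draws $y$ given $s$, and then a new $s$ given $y$, is positive and has stationary law $\mu_a$. Its Poisson equation is therefore solvable. That is, for each $s_0$ there is a function $\psi$ such that, with $\hat\psi(y)=\E_a[\psi(S)|Y=y]$,
\[
\mathbf 1\{s=s_0\}-\mu_a(s_0)=\underbrace{\psi(s)-\hat\psi(y)}_{\zeta^-(s,y)}+\underbrace{\hat\psi(y)-\E_a[\hat\psi(Y)|S=s]}_{\zeta^+(s,y)} .
\]
Here $\E_a[\zeta^-|Y]=0$ and $\E_a[\zeta^+|S]=0$. Put $\zeta_j^\pm=\zeta^\pm(S_j,Y_j)$.

When $j\in\cI$, the law of $(S_j,Y_j)$ given $V_j$ is within $\eta$ of the positive law above. Hence, for a constant $K$, we have $|\zeta_j^\pm|\le K$, and on $\{j\in\cI\}$,
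\[
\big|\E[\zeta_j^+|\Xi_{j-1}]\big|\le K\eta,\qquad\big|\E[\zeta_j^-|\Xi_j]\big|\le K\eta .
\]
Under $\tilde P$ the sequence $(\Xi_j)$ is Markov in both directions. The first conditioning may thus include all earlier $\Xi$'s, and the second all later ones. The event $\{j\in\cI\}$ is determined by $\Xi_{j-1}$, and also by $\Xi_j$. Apply Hoeffding's lemma successively, forward in time for $\zeta^+$ and backward for $\zeta^-$. For $\zeta$ equal to any of $\pm\zeta^+,\pm\zeta^-$, this gives
\[
\tilde\E\exp\Big(\frac\eta K\sum_{j\in\cI}\zeta_j-\frac32\eta^2|\cI|\Big)\le1 .
\]
So the event that $|\cI|\ge k_0$ and $\sum_{j\in\cI}\zeta_j\ge2K\eta|\cI|$ has probability at most $e^{-\eta^2k_0/2}$. Outside these $4|\cS|$ events, if $|\cI|\ge k_0$, the frequency of each $s_0$ on $\cI$ is within $4K\eta$ of $\mu_a(s_0)$. \qed

\end{document}
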